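# Agglomerative Clustering with a Constant-Factor Guarantee at Every Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical agglomerative clustering (HAC) repeatedly merges the pair of clusters preferred by a linkage function. Its known guarantees for $k$-means and DP-Means require separated or one-dimensional data, and Ward's linkage can lose a factor exponential in the dimension. We construct a randomized linkage function that needs no assumption on the data. For every input and every $k$, the $k$-cluster level of its HAC tree is a constant-factor approximation in expectation. This holds for Euclidean $k$-means in any dimension and for $k$-median in any metric. Cutting the $k$-means tree at height $\lambda$ gives a constant-factor approximation to DP-Means with parameter $\lambda$. The guarantees tolerate approximate neighbor search, which yields time $Dn^{1+\varepsilon}$ for $n$ points of polynomial spread in $\mathbb R^D$. A variant with geometric thresholds attains the DP-Means guarantee in polylogarithmically many parallel rounds.

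## 1 Introduction

A hierarchical clustering is often built in order to extract flat clusterings from it. The number of clusters is rarely known in advance, so one would like every level of the tree to be good.

The standard tool is HAC. It starts from singletons and merges the two clusters with the smallest *linkage*, a score that depends only on those two clusters. This locality makes HAC simple and flexible. It also makes guarantees difficult, because each merge is permanent and is scored without seeing the rest of the data. For $k$-means, the natural linkage is Ward's. Großwendt, Röglin and Schmidt [17] proved constant ratios for it on well-separated data and on the line, and a lower bound of $\Omega((3/2)^D)$ in $\mathbb R^D$.

Monath et al. [22] introduced the Sub-Cluster Component algorithm (SCC), which merges many clusters per round under increasing thresholds. They proposed using its hierarchy to approximate the DP-Means objective [19], and proved a factor of two for separated data, with the penalty $\lambda$ tied to the separation. In their experiments a single hierarchy did well across a range of penalties. This suggests a basic question:

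> Can bottom-up merging by a linkage function be near-optimal on every dataset, for every $k$ and every $\lambda$?

We show that it can. Our *anchor linkage* makes two changes to Ward's rule. It represents a cluster by a random member instead of its centroid, and it lets a small cluster occasionally absorb all of its neighbors.

**Theoretical Contributions (§3.1–3.3)**

- HAC with anchor linkage has expected ratio at most $1024$ for $k$-means and $128$ for $k$-median, for every $k$ and with exactly $k$ clusters. To our knowledge, this is the first linkage with a constant worst-case ratio for either objective.
- The cut at height $\lambda$ has expected DP-Means ratio at most $187$, for every $\lambda$ and without separation.

**Scalability (§3.4)**

- Using $c$-approximate neighborhoods costs only a factor $c^2$ for $k$-means and reduces the time to $Dn^{1+8/c^2+o(1)}$.
- A round-based variant in the style of SCC approximates DP-Means for every $\lambda$ with logarithmically many thresholds.

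Hierarchies with constant ratio were already known, through global constructions that first solve flat or incremental clustering problems [20, 23]. What is new is that a linkage function suffices.

## 2 Join-or-Absorb Algorithm

### 2.1 Definitions

Let $X$ be a set of $n$ distinct, indexed points with metric $\rho$. Let $\Delta$ be the ratio of the largest distance to the smallest. Repeated points can be merged at the outset and treated as initial weights.

**Definition 1 [Costs].** We treat two settings together.

- *$k$-median* ($z=1$). The metric is arbitrary, centers lie in $X$, and a cluster $C$ costs $\min_{y\in C}\sum_{x\in C}\rho(x,y)$.
- *$k$-means* ($z=2$). Points and centers lie in Euclidean space $\mathbb R^D$, and $C$ costs $\sum_{x\in C}\|x-\mu(C)\|^2$, where $\mu(C)$ is its centroid.

For a partition $P$, $\operatorname{cost}(P)$ is the sum of its cluster costs. For a center set $S$, put $\phi(S)=\sum_{x\in X}\rho(x,S)^z$, and let $\mathrm{OPT}_k=\min_{|S|=k}\phi(S)$.

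**Definition 2 [Randomized linkage].** A randomized linkage first draws random labels, independently of the distances. It then assigns to disjoint sets $A,B$ a score $d(A,B)$ that depends only on the indices, labels and pairwise distances of the points in $A$ and $B$.

Set $\beta=4^{1/z}$. A *radius* is an integer power of $\beta$, and $\lceil u\rceil_\beta$ is the smallest radius that is at least $u$.

**Definition 3 [Neighborhood graphs].** Undirected graphs $G_r$ on $X$, one for each radius $r$, have *stretch* $c$ if, for $x\neq y$,
$$\rho(x,y)\le r\ \Longrightarrow\ xy\in G_r\ \Longrightarrow\ \rho(x,y)\le cr .$$
Exact neighborhoods have $c=1$.

### 2.2 Proposed Approach

Each cluster has a distinguished member $a$, its *anchor*. We write $C_a$ for the cluster and $w_a=|C_a|$ for its weight. The anchor also holds a radius $r_a$, and its *value* is $v_a=w_ar_a^z$. The value estimates the cost of moving the cluster a distance $r_a$.

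> **Algorithm 1: Join-or-Absorb**
>
> Start from singletons, all with radius $r_0=\lceil\min_{x\ne y}\rho(x,y)\rceil_\beta$. While more than one cluster remains:
>
> 1. Select the anchor $a$ of least value, breaking ties by index.
> 2. Let $N$ be the set of anchors adjacent to $a$ in $G_{r_a}$.
> 3. Draw a uniform point $x$ from $C_a\cup\bigcup_{b\in N}C_b$.
> 4. **Join.** If $x\in C_b$ for some $b\in N$, merge $C_a$ into $C_b$. The union keeps anchor $b$ and radius $r_b$.
> 5. **Absorb.** If $x\in C_a$, merge every $C_b$ with $b\in N$ into $C_a$, and multiply $r_a$ by $\beta$.

The *height* of a step is the value of $a$ when it is selected. A step with $N=\emptyset$ is *trivial*: it only raises a radius. The merges of an absorption are performed one at a time. The algorithm therefore builds a binary tree and passes through a partition $P_k$ with exactly $k$ clusters for each $k$.

The probabilities balance the two kinds of move. With $W=w_a+\sum_{b\in N}w_b$, the expected weight sent from $a$ to $b$ is $w_aw_b/W$, and so is the expected weight sent from $b$ to $a$. The weighted anchors thus remain an unbiased estimate of the dataset. Absorbing *all* neighbors ensures that an anchor never has to act twice at the same radius.

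## 3 Analysis

### 3.1 Approximating Every Level

**Theorem 1.** *Run Algorithm 1 with neighborhood graphs of stretch $c$. For every dataset and every $1\le k\le n$,*
$$\mathbb E\operatorname{cost}(P_k)\le\begin{cases}128\,c\cdot\mathrm{OPT}_k&\text{for $k$-median},\\ 1024\,c^2\cdot\mathrm{OPT}_k&\text{for $k$-means}.\end{cases}$$

The proof is in §A.2 and has two main parts. First, the expected cost is at most a constant times the expected total height of the joins. For $k$-means this is not a consequence of the triangle inequality, since a point may change anchors many times. It comes from a cancellation between opposite moves.

Second, the joins are charged to an optimal solution. An anchor that is far from the optimal centers, relative to its radius, pays with its own optimal cost. Joins close to a given optimal center have geometrically increasing heights, and we charge them to a surviving anchor.

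### 3.2 Relation to Nonparametric Clustering

**Definition 4 [DP-Means].** For $z=2$ and $\lambda>0$, let $\mathrm{DP}_\lambda(P)=\operatorname{cost}(P)+\lambda|P|$. Its minimum is $\mathrm{DP}^*_\lambda=\min_S(\phi(S)+\lambda|S|)$.

Theorem 1 already implies that the best level approximates DP-Means. In fact the heights identify a good level directly.

**Theorem 2.** *Let $P^\lambda$ be the partition after all steps of Algorithm 1 of height at most $\lambda$. For every Euclidean dataset and every $\lambda>0$,*
$$\mathbb E\,\mathrm{DP}_\lambda(P^\lambda)\le187\,c^2\cdot\mathrm{DP}^*_\lambda .$$

The proof is in §A.3.

### 3.3 Hierarchical Clustering Analysis

A step of Algorithm 1 inspects a whole neighborhood. We now show that pairwise scores are enough to carry it out.

Draw independent uniform labels $\xi_{a,r}(x)\in[0,1]$ for all $a,x\in X$ and all radii $r$. Write $\xi_{a,r}(A)=\min_{x\in A}\xi_{a,r}(x)$.

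**Definition 5 [Anchor linkage].** A cluster carries an anchor and at most one *record* $(r,w)$. A singleton is its own anchor and has no record. Let $\hat w_A(r)=w$ if $A$ has record $(r,w)$, and $\hat w_A(r)=|A|$ otherwise.

For clusters $A,B$ with anchors $a,b$, put $r=\lceil\rho(a,b)\rceil_\beta$ and
$$\operatorname{key}(A\to B)=\bigl(\hat w_A(r)\,r^z,\ \operatorname{index}(a),\ \xi_{a,r}(B)\bigr).$$
The linkage $d(A,B)$ is the lexicographically smaller of $\operatorname{key}(A\to B)$ and $\operatorname{key}(B\to A)$.

Suppose $A$ and $B$ merge through $\operatorname{key}(A\to B)$. If $\xi_{a,r}(B)<\xi_{a,r}(A)$, the union inherits the anchor and record of $B$. Otherwise it has anchor $a$ and record $(r,\hat w_A(r))$.

Apart from records and tie-breaking, the score is $\min(|A|,|B|)\lceil\rho(a,b)\rceil_\beta^z$. For comparison, Ward's score is within a factor of two of $\min(|A|,|B|)\|\mu(A)-\mu(B)\|^2$.

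**Proposition 1.** *Anchor linkage is a randomized linkage in the sense of Definition 2. HAC with this linkage performs exactly the merges of a run of Algorithm 1 with $c=1$, in the same order. The first coordinate of each merge score is the height of the corresponding step.*

*Proof.* Algorithm 1 selects each pair $(a,r_a)$ at most once. We may therefore generate its uniform point as the point with the smallest label $\xi_{a,r_a}$.

Use induction over the nontrivial steps. Between steps, no anchor has another anchor within its recorded radius, so records affect no key. Let $u_a=\lceil\min_{b\ne a}\rho(a,b)\rceil_\beta$, with the minimum taken over current anchors. HAC next uses a key out of the anchor minimizing $(w_au_a^z,\operatorname{index}(a))$.

In Algorithm 1 we always have $r_a\le u_a$, and a step is trivial exactly when $r_a<u_a$. Its next nontrivial step therefore selects the same anchor $a$, with $r_a=u_a$.

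The keys tied in the first two coordinates are those from $C_a$ to the clusters in $N$. The third coordinate picks the cluster among these with the smallest label. If that label is also smaller than every label in $C_a$, the merge is the required join.

Otherwise the sampled point lies in $C_a$, and the merge keeps anchor $a$. The new record preserves the first two coordinates of its keys to the rest of $N$, and the first two coordinates of no other key decrease. Those merges therefore come next. Anchor $a$ wins each of them because its cluster holds the smallest label. This is the required absorption.

It remains to check locality. If HAC forms a cluster $A$, every earlier merge inside $A$ was minimal among all pairs, and hence among the pairs inside $A$. Running the procedure on $A$ alone gives the same merges, anchor and record. Taking this as the definition of the anchor and record of an arbitrary set makes $d$ a function of its two arguments. ∎

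Thus **Theorems 1 and 2 hold for ordinary best-first HAC with anchor linkage.** If real scores are preferred, the first two coordinates range over a fixed countable ordered set, so the keys embed into $\mathbb R^+$ in an order-preserving way.

### 3.4 Time Analysis

**Worst Case.** For each point, sort the others by distance and keep a pointer to the nearest surviving anchor. Trivial steps can then be skipped. Each nontrivial step takes $O(n)$ time, and the pointers advance $O(n^2)$ times in total. The running time is $O(n^2\log n)$ plus the time to compute the distances.

**High Dimension.** Hashing represents the neighborhood graphs implicitly.

**Proposition 2.** *Fix $c\ge3$, and let $X\subset\mathbb R^D$ have $\Delta\le n^{O(1)}$. Algorithm 1 can be run in expected time $Dn^{1+8/c^2+o(1)}$, on random graphs that have stretch $c$ with probability $1-O(1/n)$.*

Theorems 1 and 2 apply conditionally on this event. The proof is in §A.4.

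**Parallel Rounds.** We can also process all anchors below a threshold together, as SCC does. In place of connected components we use a weighted form of the Pivot procedure [3].

Given a graph $H$ on the anchors, $\mathrm{Pivot}(H)$ repeatedly chooses a remaining anchor with probability proportional to its weight. This *pivot* captures its remaining neighbors, and all of them are removed along with it.

> **Algorithm 2: Join-or-Absorb in rounds**
>
> Start as in Algorithm 1, with threshold $\tau=r_0^z$. While more than one cluster remains:
>
> 1. Call $a$ *active* if $v_a\le\tau$. Let $H$ connect each active $a$ to the anchors adjacent to it in $G_{r_a}$. Flip a fair coin.
> 2. **Tails.** Make each anchor a sender or a receiver, independently and with equal probability. Each sender runs its own independent copy of $\mathrm{Pivot}(H)$. If a receiver captures it in that copy, it merges into that receiver.
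> 3. **Heads.** Run $\mathrm{Pivot}(H)$ once and merge every captured cluster into its pivot. Multiply the radius of each surviving active anchor by $\beta$. Output the partition $R^\tau$, and multiply $\tau$ by $4$.

For powers of $4$ before the first threshold, let $R^\tau$ be the partition into singletons. For those after the last output, let it be $\{X\}$.

**Theorem 3.** *For every Euclidean dataset and every $\lambda>0$, the power $\tau$ of $4$ with $\lambda\le\tau<4\lambda$ satisfies*
$$\mathbb E\,\mathrm{DP}_\lambda(R^\tau)\le2150\,c^2\cdot\mathrm{DP}^*_\lambda .$$
*Algorithm 2 makes $O(\log(n\Delta))$ iterations in expectation. With high probability, an iteration takes $O(\log n)$ synchronous rounds of communication between neighbors in $H$.*

The proof is in §A.5. A tails iteration runs up to $n$ copies of Pivot side by side, so this variant does not have the work bound of Proposition 2.

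## 4 Related Work

The closest results on linkages are the analysis of Ward's method [17] and the DP-Means guarantee for SCC [22]. Complete linkage has been analyzed for diameter objectives, with ratios that depend on $k$ or the dimension [2, 9]. The reverse greedy algorithm for $k$-median also works bottom-up, although it reassigns individual points. Its ratio lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$ [6].

Plaxton [23] and Lin et al. [20] obtain constant-factor hierarchies by global methods. Their deterministic guarantees hold at all levels at once, whereas ours bound the expectation at each level. Incremental algorithms, which produce nested center sets, are known in almost linear time [12, 14].

Among scalable methods, Cohen-Addad et al. [7] give a parallel hierarchical $k$-median algorithm with a polylogarithmic ratio. Czumaj et al. [8] obtain a constant ratio in a constant number of massively parallel rounds for one prescribed $k$. Other work accelerates classical linkages by making approximately best merges [1, 11]. Those guarantees concern the individual merges, not the cost of the resulting partitions.

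Several of our ingredients have precedents. Scoring a region by its mass and radius follows Mettu and Plaxton [21]. Moving weight between nearby units without bias is the principle of the pivotal method in survey sampling [10, 16]. The cancellation in Lemma 2 is in the spirit of Ball's Markov type inequality for Hilbert space [5]. Sampling from a union of hash buckets uses the method of Karp and Luby [18], applied to neighbor search by Har-Peled and Mahabadi [15].

## 5 Conclusion

A randomized linkage makes best-first HAC a constant-factor approximation for $k$-means, $k$-median and DP-Means at every level, with no separation assumption. The guarantees survive approximate neighbor search, and the DP-Means guarantee extends to parallel rounds. The constants come from worst-case estimates that we have not tried to sharpen, and we have not evaluated the method experimentally.

# Appendix

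## A Proofs

### A.1 Lemmas Common to Both Algorithms

In a step of either algorithm, some clusters move into clusters that do not themselves move. Conditionally on the past, define the *flow*
$$f(a,b)=w_a\Pr[C_a\text{ moves into }C_b].$$
The step is *balanced* if $f(a,b)=f(b,a)$ for all anchors $a,b$. Once $a$ ceases to be an anchor, set $w_a=0$.

**Lemma 1.** *Under balanced steps, each $w_a$ is a martingale. At any almost surely finite stopping time, $\mathbb E\,w_a=1$, and hence $\mathbb E\sum_aw_a\rho(a,S)^z=\phi(S)$ for every fixed $S$.*

*Proof.* The expected change of $w_a$ in one step is $\sum_bf(b,a)-\sum_bf(a,b)=0$. Since $0\le w_a\le n$, optional stopping applies. ∎

For $z=2$, write $\mu_a=\mu(C_a)$. Merging a collection $I$ of clusters increases the cost by
$$\frac{\sum_{\{a,b\}\subseteq I}w_aw_b\|\mu_a-\mu_b\|^2}{\sum_{a\in I}w_a}.\tag{1}$$
Call a balanced step *$\theta$-mixing* if its conditional expected cost increase is at least $\theta\sum_{\{a,b\}}f(a,b)\|\mu_a-\mu_b\|^2$. All sums over $\{a,b\}$ are over unordered pairs.

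**Lemma 2.** *Run balanced steps from singletons until a stopping time $T$ with $\mathbb E\,T<\infty$. Let $f_t$ be the flow of step $t$, and put*
$$F=\mathbb E\sum_{t\le T}\sum_{\{a,b\}}f_t(a,b)\rho(a,b)^z .$$
*Let $P$ be the resulting partition, where any of the moves of the last step may be omitted.*

1. *If $z=1$, then $\mathbb E\operatorname{cost}(P)\le2F$.*
2. *If $z=2$ and the steps are $\theta$-mixing, then $\mathbb E\operatorname{cost}(P)\le4F/\theta$.*

*Proof.* For $z=1$, the distance from a point to its anchor is at most the total length of its moves. The expected total length over all points is $2F$.

For $z=2$, merging cannot lower the cost, so assume that no move is omitted. Let
$$Q=\sum_a\sum_{x\in C_a}\|x-a\|^2 .$$
Initially $Q=0$, and $Q$ is always at least the cost of the current partition. Moving $C_a$ to anchor $b$ changes $Q$ by $w_a(\|\mu_a-b\|^2-\|\mu_a-a\|^2)$. Pair this move with the opposite one, using
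$$\|\mu_a-b\|^2-\|\mu_a-a\|^2+\|\mu_b-a\|^2-\|\mu_b-b\|^2=2\langle\mu_a-\mu_b,\ a-b\rangle .$$
By balance, the expected change of $Q$ in step $t$ is $2\sum_{\{a,b\}}f_t(a,b)\langle\mu_a-\mu_b,a-b\rangle$, with centroids taken before the step.

Put $M=\mathbb E\sum_{t\le T}\sum_{\{a,b\}}f_t(a,b)\|\mu_a-\mu_b\|^2$. Increments are bounded and $\mathbb E\,T<\infty$, so we may sum conditional expectations over the steps. Mixing and Cauchy–Schwarz give
$$\theta M\le\mathbb E\operatorname{cost}(P)\le\mathbb E\,Q_T\le2\sqrt{MF}.$$
Thus $\sqrt M\le2\sqrt F/\theta$, and the claim follows. ∎

Both algorithms maintain
$$\rho(a,b)>r_a/\beta\qquad\text{for all distinct anchors }a,b.\tag{2}$$
This holds initially by the choice of $r_0$. A radius is raised from $r$ only when no other anchor survives within distance $r$, and no new anchors are ever created.

Fix a center set $S$. Split $X$ into $|S|$ *cells*, possibly empty, by assigning each point to a nearest center. At a given moment, call an anchor *near* if $\rho(a,S)\le r_a/(2\beta)$, and *far* otherwise. Let $\Gamma=(2\beta)^z$, so that $\Gamma=8$ for $z=1$ and $\Gamma=16$ for $z=2$.

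**Lemma 3.** *At any moment, each cell contains at most one near anchor. A far anchor satisfies*
$$v_a\le\Gamma w_a\rho(a,S)^z.\tag{3}$$
*The radii $r$ at which a point $a$ would be far satisfy*
$$\sum_r r^z\le\tfrac43\Gamma\rho(a,S)^z.\tag{4}$$

*Proof.* Two near anchors in one cell would have $\rho(a,b)\le(r_a+r_b)/(2\beta)\le\max(r_a,r_b)/\beta$, contradicting (2). Being far at radius $r$ means $r^z<\Gamma\rho(a,S)^z$, which gives (3). The numbers $r^z$ are powers of $4$, which gives (4). ∎

### A.2 Proof of Theorem 1

Let $h_t$ be the height of step $t$. Weights and radii of surviving anchors never decrease. Hence the heights are nondecreasing, and every anchor present at or after step $t$ has value at least $h_t$.

When $a$ is selected,
$$w_b\ge w_a\qquad\text{for every }b\in N.\tag{5}$$
Indeed, if $r_b>r_a$, then $b$ performed an absorption at radius $r_a$ earlier, which would have removed $a$. So $r_b\le r_a$, and (5) follows from $v_b\ge v_a$.

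Each step is balanced, with $f(a,b)=f(b,a)=w_aw_b/W$ for $b\in N$. For $z=2$ it is also $\frac12$-mixing. The join to $b$ has probability $w_b/W$, and by (1) and (5) it costs at least $\frac12w_a\|\mu_a-\mu_b\|^2$.

Let $S$ be an optimal set of $k$ centers. Let $T$ be the number of steps until at most $k$ clusters remain. This is bounded, since (2) bounds the radii while two anchors exist. The partition $P_k$ arises by omitting some of the moves of step $T$, possibly none.

Let $\Lambda$ be the sum of the heights of the joins among the first $T$ steps. In each step,
$$\sum_{b\in N}f(a,b)\rho(a,b)^z\le c^zh_t\Pr[\text{join}].$$
Therefore $F\le c^z\,\mathbb E\Lambda$, and Lemma 2 gives
$$\mathbb E\operatorname{cost}(P_k)\le2c\,\mathbb E\Lambda\quad(z=1),\qquad\mathbb E\operatorname{cost}(P_k)\le8c^2\,\mathbb E\Lambda\quad(z=2).\tag{6}$$
It remains to prove that $\mathbb E\Lambda\le8\Gamma\phi(S)$. Write $\Lambda=\Lambda_{\rm far}+\Lambda_{\rm near}$, according to the status of the joining anchor when it is selected.

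**Far joins.** Fix a point $a$ and a radius $r$. At most one step selects $a$ with radius $r$, and the current state determines whether the next step does so. Stop just before that step or at time $T$, whichever comes first. By Lemma 1, the pair $(a,r)$ contributes at most $r^z$ to $\mathbb E\Lambda$. Summing with (4),
$$\mathbb E\Lambda_{\rm far}\le\tfrac43\Gamma\phi(S).\tag{7}$$

**Near joins.** Suppose anchors $a$ and $a'$ of one cell make near joins at steps $t<t'$. By Lemma 3, $a'$ was far at step $t$, so its radius grew before step $t'$. Its value at step $t$ was at least $h_t$. Therefore
$$h_{t'}\ge4h_t.\tag{8}$$
Let $\ell_s$ be the height of the last near join in the cell of $s$, or $0$ if there is none. By (8),
$$\Lambda_{\rm near}\le\tfrac43\sum_{s\in S}\ell_s .$$

Let $K\le k$ be the number of anchors after step $T$, and call them *survivors*. Say that a survivor $b$ *pays for* $s$ if $\ell_s\le\Gamma w_b\rho(b,S)^z$, where $w_b$ is its final weight. There are two ways to find such a survivor.

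- Every survivor in the cell of $s$ pays for $s$. If $\ell_s>0$, the survivor was far at the last near join of that cell and had value at least $\ell_s$. Apply (3) at that moment, and note that its weight has not decreased since.
- Every survivor that is far after step $T$ pays for any $s$. Its value is at least every past height, so (3) applies directly.

Suppose $q$ cells contain a survivor. Assign to each of them one of its own survivors, choosing the near one if it exists. The other $K-q$ survivors are far. Assign them to distinct cells among the remaining $k-q$. Exactly $k-K$ cells are left unpaid.

Let $U$ be the sum of the $k-K$ largest join heights, or of all join heights if there are fewer. Then
$$\sum_s\ell_s\le\Gamma\sum_bw_b\rho(b,S)^z+U .$$
By Lemma 1,
$$\mathbb E\Lambda_{\rm near}\le\tfrac43\bigl(\Gamma\phi(S)+\mathbb E\,U\bigr).\tag{9}$$

**Overshoot.** The term $U$ is nonzero only when a final absorption takes the number of clusters below $k$. We claim that
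$$\mathbb E\,U\le\tfrac12\,\mathbb E\Lambda.\tag{10}$$

Just before step $t\le T$, let $k+e_t$ be the number of clusters, so that $e_t\ge1$, and let $m_t=|N|$. Let $L_t$ be the sum of the $(m_t-e_t)_+$ largest heights of earlier joins, or of all of them if there are fewer. These quantities are determined before the random draw of step $t$. An absorption with $m_t>e_t$ ends the process, so
$$U=\sum_{t\le T}L_t\,\mathbf 1[\text{step }t\text{ absorbs}].$$
If $m_t=0$, then $L_t=0$. Otherwise (5) gives $\Pr[\text{absorb}]\le\Pr[\text{join}]/m_t$. Hence
$$\mathbb E\,U\le\mathbb E\sum_{\text{joins }t\le T}\frac{L_t}{m_t}.\tag{11}$$

We bound the last sum for each outcome separately. For $u>0$, let $J(u)$ be the number of joins up to step $T$ with height above $u$. Let $p_t(u)$ be the number of those that occur before step $t$. Then
$$\Lambda=\int_0^\infty J(u)\,du,\qquad L_t=\int_0^\infty\min\{(m_t-e_t)_+,\ p_t(u)\}\,du .$$

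Fix $u$. Since heights are nondecreasing, the joins above $u$ are the last $J(u)$ joins, and all earlier joins have $p_t(u)=0$. At the $i$-th join above $u$ we have $p_t(u)=i-1$. We also have $e_t\ge J(u)-i+1$, because each join removes a cluster and the last join starts with more than $k$ clusters. Consequently
$$\frac{\min\{(m_t-e_t)_+,\ p_t(u)\}}{m_t}\le\frac{p_t(u)}{p_t(u)+e_t}\le\frac{i-1}{J(u)} .$$
The first inequality holds because its left side, as a function of $m_t$, is largest at $m_t=p_t(u)+e_t$. Summing over $i$ gives at most $J(u)/2$. Integrating over $u$ bounds the sum in (11) by $\Lambda/2$, which proves (10).

**Conclusion.** Combining (7), (9) and (10),
$$\mathbb E\Lambda\le\tfrac83\Gamma\phi(S)+\tfrac23\,\mathbb E\Lambda .$$
Since $\Lambda$ is bounded, $\mathbb E\Lambda\le8\Gamma\,\mathrm{OPT}_k$. Substituting into (6) gives the factors $128c$ and $1024c^2$. ∎

### A.3 Proof of Theorem 2

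Let $S$ minimize $\phi(S)+\lambda|S|$. Stop Algorithm 1 when every value exceeds $\lambda$ or only one cluster remains. The proofs of (6), (7) and (8) apply to this stopping time as well. All heights so far are at most $\lambda$, so (8) gives $\Lambda_{\rm near}\le\frac43\lambda|S|$. Therefore
$$\mathbb E\operatorname{cost}(P^\lambda)\le\tfrac{32}3c^2\bigl(16\phi(S)+\lambda|S|\bigr).$$

At most $|S|$ anchors are near. If every value exceeds $\lambda$, then by (3) each far anchor satisfies $\lambda\le16w_a\rho(a,S)^2$. Thus
$$\lambda|P^\lambda|\le\lambda|S|+16\sum_aw_a\rho(a,S)^2,\tag{12}$$
and this also holds if only one cluster remains. By Lemma 1, the right side has expectation $\lambda|S|+16\phi(S)$. Adding the two bounds gives
$$\mathbb E\,\mathrm{DP}_\lambda(P^\lambda)\le\tfrac{35}3c^2\bigl(16\phi(S)+\lambda|S|\bigr)\le187\,c^2\,\mathrm{DP}^*_\lambda.\qquad∎$$

### A.4 Proof of Proposition 2

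For fixed $c$ and any $r$, Andoni and Indyk [4] give a hash family on $\mathbb R^D$ with evaluation time $Dn^{o(1)}$ and the following properties. Pairs within distance $r$ collide with probability at least $p_1\ge n^{-o(1)}$. Pairs beyond distance $cr$ collide with probability at most $p_2\le\frac12$. Finally,
$$\frac{\log(1/p_1)}{\log(1/p_2)}\le\frac1{c^2}+o(1).$$

Concatenate $\lceil4\log n/\log(1/p_2)\rceil$ hashes, so that distant pairs collide with probability at most $n^{-4}$. Build $L=n^{4/c^2+o(1)}$ independent tables, enough that a close pair is separated in all of them with probability at most $n^{-4}$. Let $G_r$ consist of the pairs that share a bucket in some table. Only $O(\log n)$ radii are used, so a union bound gives stretch $c$ with probability $1-O(1/n)$. If a radius exceeds the range allowed by (2), hashing has failed, and we stop.

Store the anchors of each bucket in a balanced tree that supports sampling by weight. Changing a weight or deleting an anchor costs $O(L\log^2n)$ over all tables.

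Line 3 of Algorithm 1 needs only the anchor of the sampled point. Choose one of the $L$ buckets of $a$ in proportion to its total weight, and then an anchor $b$ in that bucket in proportion to $w_b$. Accept if this is the first table in which $a$ and $b$ share a bucket, and otherwise repeat. The accepted anchor is distributed on $N\cup\{a\}$ exactly in proportion to weight. The expected number of trials is at most $L$, and each takes $O(L+\log n)$ time.

We list $N$ only during an absorption, at a cost of $O(L)$ plus $O(L)$ per removed anchor. There are $O(n\log n)$ steps, selected with a priority queue. The total expected time is $Dn^{1+o(1)}L+n^{1+o(1)}L^2$. ∎

### A.5 Proof of Theorem 3

**Balance.** For an edge $ab$ of $H$, let
$$g(a,b)=w_a\Pr[b\text{ captures }a\text{ in }\mathrm{Pivot}(H)].$$
Consider a moment in Pivot when both $a$ and $b$ remain and the total remaining weight is $W'$. The next choice contributes $w_aw_b/W'$ to both $g(a,b)$ and $g(b,a)$. So $g$ is symmetric, and $\sum_ag(a,b)=\sum_ag(b,a)\le w_b$.

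The flow is $g$ given heads and $g/4$ given tails. Each branch is therefore balanced, and an iteration as a whole has flow $f=5g/8$.

**Mixing.** Take an edge $ab$ with $w_a\le w_b$. Condition on tails and on $a$ moving to $b$. The other anchors use independent roles and independent copies of Pivot. The expected additional weight arriving at $b$ is thus at most $\frac12\sum_{a'}g(a',b)\le w_b/2$.

The new weight $w_b'$ then has conditional expectation at most $\frac52w_b$. By Jensen's inequality, $w_b/w_b'$ has conditional expectation at least $\frac25$. So the term of (1) for this pair has expectation at least
$$\tfrac12\cdot\tfrac14\,g(a,b)\cdot\tfrac25\,\|\mu_a-\mu_b\|^2=\tfrac2{25}f(a,b)\|\mu_a-\mu_b\|^2 .$$
Each iteration is therefore $\frac2{25}$-mixing. Stop when $R^\tau$ is output or one cluster remains. Lemma 2 gives $\mathbb E\operatorname{cost}(R^\tau)\le50F$.

**Total flow.** Let $S$ minimize $\phi(S)+\lambda|S|$. Every edge of $H$ has an active endpoint $a$ for which its length is at most $cr_a$. Since $\sum_bf(a,b)\le w_a$, one iteration contributes at most $c^2\sum_{a\text{ active}}v_a$ to $F$.

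Fix $a$ and $r$. At most one heads iteration has $a$ active with radius $r$. Each branch is balanced, so Lemma 1 allows us to stop just after that coin is revealed. The expected sum of $v_a$ over such heads iterations is thus at most $r^2$. The coin is fair and independent of the state, so including the tails iterations doubles this bound. By (4), far anchors contribute at most $\frac83\cdot16\,c^2\phi(S)$.

At most $|S|$ anchors are near in any iteration. Each threshold is used for at most two iterations in expectation, and the thresholds up to $\tau$ sum to at most $\frac43\tau$. Near anchors therefore contribute at most $\frac83c^2\tau|S|$. Since $\tau<4\lambda$,
$$\mathbb E\operatorname{cost}(R^\tau)\le\tfrac{400}3c^2\bigl(16\phi(S)+4\lambda|S|\bigr).$$

**Number of clusters.** By induction, all values exceed $\tau'/4$ when a threshold $\tau'$ begins, and they exceed $\tau'$ after its heads iteration. So either $R^\tau$ has one cluster or all its values exceed $\lambda$, and (12) holds for $R^\tau$. Adding the two bounds gives a ratio of at most $\frac{6400}3c^2+16\le2150c^2$.

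**Number of rounds.** While two anchors remain, (2) bounds every value by $4n\operatorname{diam}(X)^2$. There are therefore $O(\log(n\Delta))$ thresholds.

To run Pivot, replace each anchor by a clique on the points of its cluster, and join two cliques completely when their anchors are adjacent in $H$. The pivots are given by the greedy maximal independent set of this $n$-vertex graph under a uniformly random order. Fischer and Noever [13] prove that repeatedly selecting all local minima, and deleting them with their neighbors, computes this set in $O(\log n)$ rounds with high probability. A union bound covers all copies. In one further round, each remaining anchor finds its captor, which is its earliest neighboring pivot. ∎
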